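# Global Convergence of Online EM for Mixed Linear Regression: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed linear regression (MLR) describes data produced by several linear models with hidden labels. Liu, Liu and Guo stated that their online expectation-maximization (EM) algorithm for the symmetric MLR converges almost surely to the true parameter, up to sign, from every nonzero initial value, when the regressors are asymptotically stationary and ergodic. This paper gives a short, elementary analysis based on grouping the iterations into blocks, each of which is nearly a gradient step. The statement cannot be proved verbatim: we construct feedback regressors that satisfy all its assumptions and drive the estimate to a saddle point. Under the original assumptions, we prove convergence on almost every data record for all initial values outside a Lebesgue null set. We obtain the full conclusion, for every nonzero initial value, under an added density condition that holds whenever the noise is independent of the regressors and labels. The asymmetric MLR is treated in the same way.

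**Index Terms:** Mixed linear regression, online EM, dependent data, global convergence, saddle points.

## I. Introduction

In mixed linear regression (MLR), each observation comes from one of several linear sub-models, and the choice is not recorded [2]. The EM algorithm [3] is a standard tool for identifying such models, but the likelihood is not concave and convergence to the true parameter requires proof.

For the symmetric two-component model with i.i.d. Gaussian regressors, Balakrishnan et al. [4] proved local convergence of off-line EM. Kwon et al. [5] proved convergence from a random initial value, and found saddle points orthogonal to the true parameter. For online EM with independent data, Cappé and Moulines [6] proved convergence to stationary points of the likelihood. Liu, Liu and Guo [1] then stated a global convergence theorem for online EM with dependent data. Their later papers treat local convergence for several sub-models [7], and a different algorithm for unbalanced mixtures [8]. We know of no other proof of [1, Theorem 1].

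Three points motivate a new proof. Firstly, the argument in [1] is long. It invokes Ljung's ODE theorem [9] and studies coupled vector and matrix differential equations in a moving frame. Secondly, it has a gap. Its Step 3 asserts that solutions starting orthogonal to the true parameter tend to zero, whereas that hyperplane contains a sphere of saddle points (Lemma 2 below). Thirdly, the saddle-avoidance results [10]–[12] do not close this gap. The closest, by Qiu et al. [12], requires a random initial value and convergence of weighted noise series, which ergodicity does not provide.

This paper makes three contributions.

- We prove convergence from three lemmas in four short steps. The proof uses no differential equation, stochastic approximation theorem, stable manifold theorem or lemma of [1].
- We show that [1, Theorem 1] is false under the unrestricted feedback that its assumptions allow. Some further hypothesis is therefore needed to cover every nonzero initial value, and we supply one.
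- We extend the argument to the asymmetric algorithm of [1].

Several ingredients are known. The scalar identities and the reflection formula in Lemma 2 appear in [1], with antecedents in [13], [14], and the Gaussian fixed points were classified in [5]. The likelihood is the usual Lyapunov function [6], [15]. Fixing the data and proving that trapped initial values form a null set is the strategy of [10]–[12]; we carry it out with a classical invariant cone [16]. The use of absolute continuity is in the spirit of [17] and [1].

Sections II and III recall the model and the algorithms. Section IV states the results, Section V proves them, and Section VI concludes.

## II. Problem Formulation

### A. Basic Notations

We write $x^\tau$ for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $F'$ for the derivative of $F$. "Null" refers to Lebesgue measure.

**Definition 1.** A sequence $\{\phi_k\}$ is *asymptotically stationary* if, for every Borel set $C$,
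$$\mathbb P((\phi_k,\phi_{k+1},\dots)\in C)-\mathbb P((\phi_{k+1},\phi_{k+2},\dots)\in C)\to0 .$$
It is *ergodic* if $\frac1n\sum_{k<n}F(\phi_k)\to\lim_k\mathbb EF(\phi_k)$ a.s. for every continuous $F(x)=O(1+\|x\|^4)$.

We use the following standard fact.

**(W)** Weak convergence $\mu_n\to\mu$ of probability measures on a Euclidean space can be tested on a countable family of bounded continuous functions. If in addition $\int V\,d\mu_n\to\int V\,d\mu<\infty$ for a continuous $V\ge0$, then $\int F\,d\mu_n\to\int F\,d\mu$ for every continuous $F=O(1+V)$.

### B. Problem Statement

The symmetric MLR is
$$y_{k+1}=z_k\beta^{*\tau}\phi_k+w_{k+1},\qquad k\ge0,\tag{1}$$
with regressor $\phi_k\in\mathbb R^d$, hidden label $z_k\in\{-1,1\}$ and noise $w_{k+1}$. The asymmetric MLR, with sub-model parameters $\beta_1^*=\theta^*+\beta^*$ and $\beta_2^*=\theta^*-\beta^*$, is
$$y_{k+1}=\theta^{*\tau}\phi_k+z_k\beta^{*\tau}\phi_k+w_{k+1}.\tag{2}$$
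The task is to identify the sub-models, up to their order, from $\{\phi_k,y_{k+1}\}$.

## III. Online EM Algorithms

Both algorithms are those of [1], where the gain $P_{k+1}\phi_k$ is written as $P_k\phi_k/(1+\phi_k^\tau P_k\phi_k)$.

**Algorithm 1 (symmetric MLR).** From $\beta_0\ne0$ and $P_0>0$, compute
$$\begin{aligned}
\bar y_{k+1}&=y_{k+1}\tanh(\beta_k^\tau\phi_ky_{k+1}/\sigma^2),\\
P_{k+1}^{-1}&=P_k^{-1}+\phi_k\phi_k^\tau,\\
\beta_{k+1}&=\beta_k+P_{k+1}\phi_k(\bar y_{k+1}-\beta_k^\tau\phi_k).
\end{aligned}$$

**Algorithm 2 (asymmetric MLR).** From any $\theta_0$, compute the least squares estimates
$$m_{k+1}=y_{k+1}-\theta_k^\tau\phi_k,\qquad\theta_{k+1}=\theta_k+P_{k+1}\phi_km_{k+1}.$$
Run Algorithm 1 with $m_{k+1}$ in place of $y_{k+1}$, and output $(\theta_k+\beta_k,\theta_k-\beta_k)$.

## IV. Main Results

### A. Performance of Algorithm 1

The first three assumptions are those of [1].

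**Assumption 1.** The labels are i.i.d. with $\mathbb P(z_k=1)=p\in(0,1)$, and $z_k$ is independent of $\phi_k$.

**Assumption 2.** The noise $w_{k+1}\sim\mathcal N(0,\sigma^2)$ is independent of $\mathcal F_k=\sigma\{\phi_t,z_t,w_t:t\le k\}$.

**Assumption 3.** The regressors are asymptotically stationary and ergodic, with $\{\|\phi_k\|^4\}$ uniformly integrable. The density $g_k$ of $\phi_k$ converges pointwise to a rotation-invariant probability density $\bar g$.

**Remark 1.** Independence and ergodicity are stated here in the form in which [1] uses them. The definition in [1] displays only the average of $\phi_k$, but its proofs average functions of the data. The narrower reading would admit $\phi_k=\epsilon_k\zeta$, with i.i.d. fair signs $\epsilon_k$ and a single Gaussian vector $\zeta$. Then $\beta^*$ cannot be identified when $d\ge2$.

The next assumption is not in [1].

**Assumption 4.** For every $n$, the conditional law of $(y_1,\dots,y_n)$ given $\{\phi_k\}_{k\ge0}$ and $\{y_k\}_{k>n}$ is a.s. absolutely continuous.

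**Remark 2.** This holds whenever the sequence $\{w_k\}$ is independent of the sequence $\{(\phi_k,z_k)\}$, however strongly the regressors depend on each other.

It also holds in the closed loop $\phi_{k+1}=G(\phi_k,y_{k+1})+e_{k+1}$, if the $e_k$ are i.i.d. with a density and $\phi_0,\{e_k\},\{z_k\},\{w_k\}$ are independent. Indeed, $(y_k,\phi_k)_{1\le k\le n}$ then has a density given $\phi_0$, and influences later data only through $\phi_n$.

For $d\ge2$ and $\beta^*\ne0$, let
$$\Gamma=\{x:x^\tau\beta^*=0,\ \|x\|=r_0\},$$
where the radius $r_0>0$ is determined in Lemma 2. Otherwise let $\Gamma=\emptyset$.

**Theorem 1.** *Consider (1) and Algorithm 1 under Assumptions 1–3, with any $P_0>0$.*

*(i) For almost every data record and every $\beta_0\neq0$, either $\beta_k\to\beta^*$, or $\beta_k\to-\beta^*$, or $\operatorname{dist}(\beta_k,\Gamma)\to0$. For that record, the initial values leading to the third alternative form a null set.*

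*(ii) If Assumption 4 also holds, or if $\Gamma=\emptyset$, then for every $\beta_0\ne0$ the estimate $\beta_k$ converges a.s. to $\beta^*$ or to $-\beta^*$.*

The conclusion of (ii) is that of [1, Theorem 1]. It does not follow from Assumptions 1–3 alone, because these let $\phi_k$ depend on $\beta_k$, as [1] expressly intends.

**Theorem 2.** *Let $d=2$, $\sigma=1$, $\beta^*=(1,0)^\tau$ and $\varepsilon\in(0,1)$. There exist $\beta_0\ne0$, $P_0>0$ and data satisfying Assumptions 1–3, with $\bar g$ standard Gaussian, such that $\beta_k$ converges to a point of $\Gamma$ with probability at least $1-\varepsilon$.*

### B. Performance of Algorithm 2

**Assumption 1′.** Assumption 1 holds with $p=\frac12$, and $\frac1n\sum_{k<n}z_k\phi_k\phi_k^\tau\to0$ a.s.

The last condition is an instance of the joint ergodicity of labels and regressors used in [1]. It follows from the martingale strong law if each $z_k$ is independent of $(\phi_0,\dots,\phi_k,z_0,\dots,z_{k-1})$.

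**Theorem 3.** *Consider (2) and Algorithm 2 under Assumptions 1′, 2 and 3, with any $\theta_0$ and $P_0>0$. Then $\theta_k\to\theta^*$ a.s., and both parts of Theorem 1 hold for $\beta_k$. In particular, under Assumption 4 the output converges a.s. to $(\beta_1^*,\beta_2^*)$ or $(\beta_2^*,\beta_1^*)$ for every $\beta_0\ne0$.*

## V. Proofs of the Main Results

### A. Proof of Theorem 1

Let $\phi\sim\bar g$ and $w\sim\mathcal N(0,1)$ be independent. By Scheffé's lemma and uniform integrability, $\mathbb E\|\phi\|^4<\infty$ and the ergodic limits in Definition 1 equal $\mathbb EF(\phi)$. After rescaling regressors, outputs and parameters, we may assume $\sigma=1$ and $\mathbb E\phi\phi^\tau=I$.

Put $S_k=P_k^{-1}\beta_k$ and $\xi_k=z_ky_{k+1}\phi_k$. Algorithm 1 becomes
$$S_{k+1}=S_k+\phi_k\bar y_{k+1}=S_k+\xi_k\tanh(\xi_k^\tau P_kS_k),\tag{3}$$
in which the sign $z_k$ cancels. With $\xi=(\beta^{*\tau}\phi+w)\phi$, define
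$$M(x)=\mathbb E[\xi\tanh(\xi^\tau x)],\qquad L(x)=\mathbb E\log\cosh(\xi^\tau x)-\tfrac12\|x\|^2 .$$
Then $\nabla L(x)=M(x)-x$, and $M'(x)=\mathbb E[\xi\xi^\tau\tanh'(\xi^\tau x)]$ is continuous, symmetric and positive semidefinite.

**Lemma 1.** *Almost surely, $kP_k\to I$ and*
$$\frac1n\sum_{k<n}F(\xi_k)\to\mathbb EF(\xi)\quad\text{for all continuous }F(x)=O(1+\|x\|^2).\tag{4}$$

*Proof.* Ergodicity gives $P_k^{-1}/k\to I$. The variable $\tilde w_k=z_kw_{k+1}$ is standard Gaussian and independent of $\mathcal F_k$. For bounded continuous $F$, put $\bar F(x)=\mathbb EF(x,w)$. Then $F(\phi_k,\tilde w_k)-\bar F(\phi_k)$ is a bounded martingale difference, so the averages of $F(\phi_k,\tilde w_k)$ tend a.s. to $\mathbb EF(\phi,w)$.

The averages of $\|\phi_k\|^4+\tilde w_k^4$ also tend to $\mathbb E[\|\phi\|^4+w^4]$. Since $\xi_k=(\beta^{*\tau}\phi_k+\tilde w_k)\phi_k$ satisfies $\|\xi_k\|^2=O(\|\phi_k\|^4+\tilde w_k^4)$, fact (W) gives (4). ∎

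When $\beta^*\ne0$, write $b=\|\beta^*\|$ and $e=\beta^*/b$.

**Lemma 2.** *For a suitable $r_0>0$, the critical set of $L$ is $\{0,\beta^*,-\beta^*\}\cup\Gamma$. If $\beta^*\ne0$, then $M'(0)>I$. There is $\lambda>1$ such that, for all $x\in\Gamma$,*
$$M'(x)e=\lambda e,\qquad 0\le M'(x)\le I\ \text{ on }e^\perp .$$

*Proof.* The claim at $0$ follows from $M'(0)=I+\mathbb E[(\beta^{*\tau}\phi)^2\phi\phi^\tau]$.

Let $H(s,t)=\mathbb E[(t+w)\tanh(s(t+w))]$, so that $M(x)=\mathbb E[\phi H(x^\tau\phi,\beta^{*\tau}\phi)]$. The function $H$ is odd in $s$ and even in $t$. Let $\psi$ be the density of $w$. Multiplying the identity
$$\tanh(sy)[\psi(y-s)+\psi(y+s)]=\psi(y-s)-\psi(y+s)$$
by $y/2$ and integrating gives $H(s,s)=s$. Hence $0$ and $\pm\beta^*$ are critical.

For $s>0$, the derivative of $\ell(y)=y\tanh(sy)$ is odd, bounded by $2$, and positive for $y>0$. Therefore
$$\partial_tH(s,t)=\int_0^\infty\ell'(y)[\psi(y-t)-\psi(y+t)]\,dy>0\qquad(s,t>0).\tag{5}$$
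Now let $x=ru$ with $r>0$ and $\|u\|=1$. Since $M$ is odd, we may assume $u^\tau\beta^*\ge0$.

Suppose first that $\beta^*=cx$ with $c\ge0$. With $s=|x^\tau\phi|$,
$$x^\tau\nabla L(x)=\mathbb E[s\{H(s,cs)-H(s,s)\}].$$
By (5), this vanishes only for $c=1$. In particular, the cases $d=1$ and $\beta^*=0$ are settled.

Otherwise, $\beta^*=b(u\sin\alpha+v\cos\alpha)$ with a unit vector $v\perp u$ and $0\le\alpha<\pi/2$. Put $\zeta_1=|u^\tau\phi|$ and $\zeta_2=|v^\tau\phi|$; their joint law does not depend on $(u,v)$. Averaging over the signs of these two coordinates gives
$$v^\tau M(x)=\tfrac12\mathbb E\big[\zeta_2\{H(r\zeta_1,b\zeta_2\cos\alpha+b\zeta_1\sin\alpha)-H(r\zeta_1,b\zeta_2\cos\alpha-b\zeta_1\sin\alpha)\}\big].\tag{6}$$
For $\alpha>0$ this is positive by (5) and evenness in $t$. Since $v^\tau x=0$, the point $x$ is not critical.

For $\alpha=0$, that is $x\in e^\perp$, (6) gives $e^\tau M(x)=0$. Components of $M(x)$ orthogonal to both $u$ and $e$ vanish by reflection. Thus, on $e^\perp$,
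$$M(x)=\rho(\|x\|)x,\qquad\rho(r)=r^{-1}\mathbb E[u^\tau\xi\tanh(ru^\tau\xi)],$$
where $\rho$ does not depend on $u$. We have $\rho(0+)=u^\tau M'(0)u>1$ and $\rho(\infty)=0$. Also $\rho'<0$, because $t\tanh't<\tanh t$ for $t>0$. So $\rho(r_0)=1$ for exactly one $r_0$, and the critical set is as claimed.

At $x=r_0u\in\Gamma$, differentiation within $e^\perp$ gives
$$M'(x)=I+r_0\rho'(r_0)uu^\tau\le I\quad\text{on }e^\perp.\tag{7}$$
The symmetric matrix $M'(x)$ preserves $e^\perp$, so $M'(x)e=\lambda e$ for some $\lambda$. Apply (6) to the point $r_0(u\cos\alpha+e\sin\alpha)$, with $v=e\cos\alpha-u\sin\alpha$, and differentiate at $\alpha=0$:
$$r_0(\lambda-1)=b\,\mathbb E[\zeta_1\zeta_2\,\partial_tH(r_0\zeta_1,b\zeta_2)]>0 .\qquad∎$$

**Lemma 3.** *Fix data satisfying the conclusions of Lemma 1. There are integers $n_1<n_2<\cdots$ and maps $M_j$, depending only on these data and $P_0$, such that $x_j=S_{n_j}/n_j$ obeys*
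$$x_{j+1}=(1-h_j)x_j+h_jM_j(x_j),\qquad h_j=1-n_j/n_{j+1}.\tag{8}$$
*Here $h_j\to0$, $\sum h_j=\infty$, $M_j(0)=0$, and $(M_j,M_j')\to(M,M')$ uniformly on compact sets. For every solution of (3), the sequence $\{x_j\}$ is bounded and $\max_{n_j\le k<n_{j+1}}\|\beta_k-x_j\|\to0$.*

*Proof.* List $\|x\|^2$ and the countable family in (W) as $F_1,F_2,\dots$. By (4), for each fixed $i$, averages over the window $n\le k<n+\lceil n/i\rceil$ have the same limits as the full averages. Choose $N_1<N_2<\cdots$ so that, for $n\ge N_i$, these window averages of $F_1,\dots,F_i$ are within $1/i$ of their limits.

Set $n_1=N_1$, and $n_{j+1}=n_j+\lceil n_j/i\rceil$ when $N_i\le n_j<N_{i+1}$. Then $h_j\to0$, and $\sum h_j=\infty$ because $\prod(1-h_j)=0$. By (W), the limits (4) also hold for the averages $\langle\cdot\rangle_j$ over the blocks $n_j\le k<n_{j+1}$.

Start (3) from $S_{n_j}=n_jx$, call the resulting estimates $\beta_k(x)$, and put
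$$M_j(x)=\langle\xi_k\tanh(\xi_k^\tau\beta_k(x))\rangle_j .$$
This gives (8) and $M_j(0)=0$.

Within the block, $S_k$ moves by at most $\sum\|\xi_t\|=O(h_jn_j)$. The Jacobian $\partial S_k/\partial S_{n_j}$ is a product of factors $I+\tanh'(\cdot)\xi_t\xi_t^\tau P_t$ with $\sum\|\xi_t\|^2\|P_t\|=O(h_j)$, so it equals $I+O(h_j)$. Since $n_jP_k\to I$,
$$\beta_k(x)=x+o(1),\qquad\beta_k'(x)=I+o(1),\tag{9}$$
uniformly over the block and over bounded $x$.

Now $M_j'(x)=\langle\xi_k\xi_k^\tau\tanh'(\xi_k^\tau\beta_k(x))\beta_k'(x)\rangle_j$, and $|\tanh's-\tanh't|\le\min(1,|s-t|)$. So for any sequence $u_j\to x$ and any $\delta>0$,
$$\limsup_j\|M_j'(u_j)-M'(x)\|\le\mathbb E[\|\xi\|^2\min(1,\delta\|\xi\|)].$$
Letting $\delta\to0$ shows that $M_j'\to M'$ uniformly on compact sets. Integration from $0$ gives the same for $M_j$. Finally, $\|S_n\|\le\|S_0\|+\sum_{k<n}\|\xi_k\|=O(n)$, and (9) gives the last assertion. ∎

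***Proof of Theorem 1.*** In Steps 1–3, the data are fixed as in Lemma 3.

**Step 1: Convergence to the critical set.** By (8),
$$L(x_{j+1})-L(x_j)=h_j\big(\|\nabla L(x_j)\|^2+o(1)\big),\qquad\|x_{j+1}-x_j\|=O(h_j).\tag{10}$$
Let $c$ be a noncritical value of $L$. By compactness, $\|\nabla L(x_j)\|$ is bounded away from zero whenever $L(x_j)$ is near $c$. Hence, for large $j$, $L(x_j)\ge c$ implies $L(x_{j+1})\ge c$. By Lemma 2 and symmetry, $L$ has at most three critical values. It follows that $L(x_j)$ converges.

Suppose that a limit point of $\{x_j\}$ is not critical. By (10), there are a ball $B$ centered at that point and $\kappa>0$ such that, for large $j$ with $x_j\in B$,
$$L(x_{j+1})-L(x_j)\ge\kappa(h_j+\|x_{j+1}-x_j\|).$$
If the sequence eventually stays in $B$, then $L(x_j)\to\infty$. Otherwise it passes infinitely often from the concentric ball of half the radius to the outside of $B$, and each passage raises $L$ by a fixed amount. Both cases contradict the convergence of $L(x_j)$.

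So all limit points are critical. Since the steps tend to zero, $x_j$, and with it $\beta_k$, approaches one of the sets $\{0\}$, $\{\beta^*\}$, $\{-\beta^*\}$, $\Gamma$. This finishes the case $\beta^*=0$. Assume $\beta^*\ne0$ from now on.

**Step 2: Exclusion of the origin.** By (3), $S_k^\tau P_kS_{k+1}\ge S_k^\tau P_kS_k$. So $\beta_0\neq0$ implies $S_k\ne0$ for all $k$. If $x_j\to0$, then $M_j(x_j)=(M'(0)+o(1))x_j$. As $M'(0)>I$, (8) gives $x_j^\tau x_{j+1}\ge\|x_j\|^2$ for large $j$. The positive numbers $\|x_j\|$ are then eventually nondecreasing, a contradiction. This finishes the case $\Gamma=\emptyset$.

**Step 3: The saddle points attract a null set.** Let $\epsilon=(\lambda-1)/4$. Choose $\eta>0$ and $J_0$ such that
$$\|M_j'(u)-M'(x)\|\le\epsilon\quad\text{for }j\ge J_0,\ x\in\Gamma,\ \|u-x\|\le5\eta .$$
For $J\ge J_0$, let $E_J$ be the closed set of values $x_J$ whose orbit under (8) satisfies $\operatorname{dist}(x_j,\Gamma)\le\eta$ for all $j\ge J$.

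Let $\delta_j$ be the difference of two such orbits. Let $p_j$ and $q_j$ be the norms of its components along $e$ and in $e^\perp$. Since $\Gamma\subset e^\perp$, we have $p_j\le2\eta$.

If $q_j\le p_j$, then $\|\delta_j\|\le2p_j\le4\eta$, so the segment joining the two points lies within $5\eta$ of some $x\in\Gamma$. Hence $\delta_{j+1}$ differs from $[(1-h_j)I+h_jM'(x)]\delta_j$ by at most $2\epsilon h_jp_j$. Lemma 2 then gives
$$p_{j+1}\ge(1+2\epsilon h_j)p_j\ge q_{j+1}.$$
By induction, $q_J=0<p_J$ would force $p_j\to\infty$. Therefore every line parallel to $e$ meets $E_J$ at most once, and $E_J$ is null by Fubini's theorem.

Let $\mathcal B_n$ be the set of values $S_n$ from which (3), run from time $n$, yields $\operatorname{dist}(\beta_k,\Gamma)\to0$. Each map $S_k\mapsto S_{k+1}$ has Jacobian determinant $1+\tanh'(\cdot)\xi_k^\tau P_k\xi_k\ge1$, so preimages of null sets are null. The set $\mathcal B_n$ lies in a countable union of preimages of the sets $n_JE_J$, and is therefore null. Taking $n=0$ proves (i).

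**Step 4: Passage to every initial value.** Fix $\beta_0\ne0$. Let $\Omega_n$ be the event that the vectors $(\phi_k^\tau P_kS_0)\phi_k$, $k<n$, span $\mathbb R^d$.

Almost surely some $\Omega_n$ occurs. Otherwise, some $u\ne0$ satisfies $(u^\tau\xi_k)(\xi_k^\tau kP_kS_0)=0$ for all $k$. Averaging absolute values with Lemma 1 gives $\mathbb E[|u^\tau\xi|\,|\xi^\tau S_0|]=0$, which is impossible because $\phi$ and $w$ have densities.

Given the regressors, $S_n=\Psi_n(y_1,\dots,y_n)$ for a real-analytic map $\Psi_n$. At $y_1=\dots=y_n=t$ with $t\to0$, we have $S_k=S_0+O(t^2)$, and the one-step Jacobians are $I+O(t^2)$. Hence
$$\partial\Psi_n/\partial y_{k+1}=2t(\phi_k^\tau P_kS_0)\phi_k+O(t^3).$$
On $\Omega_n$, some $d\times d$ minor of $\Psi_n'$ is therefore not identically zero. Being analytic, it vanishes only on a null set. Elsewhere $\Psi_n$ is a submersion, so $\Psi_n^{-1}(\mathcal B_n)$ is null.

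The event $\Omega_n$, the map $\Psi_n$ and the set $\mathcal B_n$ depend measurably on $\{\phi_k\}_{k\ge0}$ and $\{y_k\}_{k>n}$ alone. Conditioning on these variables and using Assumption 4 gives
$$\mathbb P\big(\Omega_n\cap\{\operatorname{dist}(\beta_k,\Gamma)\to0\}\big)=\mathbb P\big(\Omega_n\cap\{(y_1,\dots,y_n)\in\Psi_n^{-1}(\mathcal B_n)\}\big)=0 .$$
The union over $n$ proves (ii). ∎

### B. Proof of Theorem 2

We tilt the law of the regressor by a vanishing feedback that stabilizes the saddle point $x^\circ=(0,r_0)^\tau$. Take $\beta_0=x^\circ$ and $P_0=I/N$, with $N$ large. Write $A_k=P_k^{-1}$ and $X_k=(S_k,A_k)$.

**Step 1: A stable mean field.** Let
$$D(x,\phi)=\phi\,[H(x^\tau\phi,e^\tau\phi)-x^\tau\phi],\qquad\chi(\phi)=\operatorname{sgn}\big(e^\tau D(x^\circ,\phi)\big).$$
Reflecting the first coordinate of $\phi$ shows that $\mathbb E\chi=0$ and $\mathbb E[\chi D(x^\circ,\phi)]=\kappa e$. Here $\kappa=\mathbb E|e^\tau D(x^\circ,\phi)|>0$, by (5) and $H(s,s)=s$. Put $K=\lambda/\kappa$. For $Z=(S,A)$ and $x=A^{-1}S$, define
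$$f(Z)=\mathbb E\big[(1-Ke^\tau x\,\chi(\phi))\,\big(\phi H(x^\tau\phi,e^\tau\phi),\ \phi\phi^\tau\big)\big]-Z .$$
This field is $C^1$ near $Z_0=(x^\circ,I)$ and vanishes there. In the coordinates $(x,A)$ it reads
$$\dot x=A^{-1}\mathbb E[(1-Ke^\tau x\,\chi)D(x,\phi)],\qquad\dot A=\mathbb E[(1-Ke^\tau x\,\chi)\phi\phi^\tau]-A .$$
Its Jacobian at $Z_0$ is block triangular. By (7), the diagonal blocks are
$$M'(x^\circ)-I-\lambda ee^\tau=\operatorname{diag}(-1,\ r_0\rho'(r_0))$$
and minus the identity. All eigenvalues are negative. So there are an inner product, with norm $|\cdot|$, and $\gamma\in(0,1)$ such that
$$\langle Z-Z_0,f(Z)\rangle\le-\gamma|Z-Z_0|^2\quad\text{near }Z_0.\tag{11}$$

**Step 2: Construction of the data.** Let
$$U=\{(S,A):\|A^{-1}S-x^\circ\|\le(\operatorname{tr}A)^{-\gamma/3}\}.$$
A controller is initially on. Put $c_k=Ke^\tau\beta_k$ if it is on and $X_k\in U$, and put $c_k=0$ otherwise. Whenever $X_k\notin U$, a fair coin decides whether the controller is switched off permanently.

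Given the past, draw $\phi_k$ from the density $(1-c_k\chi)\bar g$. This is legitimate for large $N$, since $|c_k|\le K(\operatorname{tr}A_k)^{-\gamma/3}\le\frac12$. Then draw a fair sign $z_k$ and a standard Gaussian $w_{k+1}$, independently of each other and of everything before. Assumptions 1 and 2 hold.

The conditional density of $\phi_k$ lies between $\bar g/2$ and $2\bar g$. Hence $\{\|\phi_k\|^4\}$ is uniformly integrable, $\operatorname{tr}A_k\to\infty$ a.s., and $c_k\to0$ a.s. It follows that $g_k=(1-\chi\,\mathbb Ec_k)\bar g\to\bar g$.

For $F$ as in Definition 1, the conditional means of $F(\phi_k)$ tend to $\mathbb EF(\phi)$ and the conditional variances are bounded. The martingale strong law gives ergodicity. Asymptotic stationarity is verified in the Appendix, which completes Assumption 3.

**Step 3: Trapping.** The normalized state $Z_k=X_k/(N+k)$ satisfies
$$Z_{k+1}=Z_k+\frac{\Delta_k-Z_k}{N+k+1},\qquad\Delta_k=(\phi_k\bar y_{k+1},\ \phi_k\phi_k^\tau),$$
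and $\Delta_k$ has uniformly bounded conditional second moments. Put $W_k=(N+k)^\gamma|Z_k-Z_0|^2$ and $T=\inf\{k:W_k>1\}$.

For large $N$, the bound $W_k\le1$ implies that $X_k\in U$ and that (11) applies to $Z_k$. So for $k<T$ the controller is on, and $\Delta_k-Z_k$ has conditional mean $f(Z_k)$. Expand $|Z_{k+1}-Z_0|^2$, and use (11) together with $1-2\gamma t\le(1-t)^\gamma$ for $0\le t\le\frac12$. This gives
$$\mathbb E[W_{k+1}\mid\text{past}]\le W_k+C(N+k+1)^{\gamma-2}\qquad(k<T),$$
with $C$ independent of $N$. Since $W_0=0$,
$$\mathbb P(T<\infty)\le\sup_k\mathbb EW_{k\wedge T}=O(N^{\gamma-1}),$$
which is below $\varepsilon$ for large $N$. On $\{T=\infty\}$ we have $Z_k\to Z_0$, and so $\beta_k\to x^\circ$. ∎

### C. Proof of Theorem 3

Normalize as before. By Assumption 1′, the martingale strong law and $nP_n\to I$,
$$\theta_n-\theta^*=P_n\Big[P_0^{-1}(\theta_0-\theta^*)+\sum_{k<n}\phi_k(z_k\phi_k^\tau\beta^*+w_{k+1})\Big]\to0\quad\text{a.s.}$$
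On the same event, least squares restarted at any time from any value also converges to $\theta^*$.

Recursion (3) now holds with $\xi_k=z_km_{k+1}\phi_k$. This differs from $(\beta^{*\tau}\phi_k+\tilde w_k)\phi_k$ by $o(1)\|\phi_k\|^2$. The average squared difference tends to zero, so (4) persists by (W). Steps 1–3 of the proof of Theorem 1 therefore apply unchanged.

In Step 4, the state is $(\theta_n,S_n)$. The set of states attracted to $\Gamma$ depends only on the regressors and on $\{y_k\}_{k>n}$. Its section at each $\theta_n$ is null, so it is null in $\mathbb R^{2d}$. Given the regressors, $(y_1,\dots,y_n)\mapsto(m_1,\dots,m_n)$ is an affine bijection. It thus suffices to show that, for large $n$, the analytic map $(m_1,\dots,m_n)\mapsto(\theta_n,S_n)$ has rank $2d$ somewhere.

On $\Omega_l$, choose $(m_1,\dots,m_l)$ where $\Psi_l'$ has rank $d$, and set the later $m_k$ to zero. At this point $\partial S_n/\partial(m_1,\dots,m_l)=\Psi_l'$. For $l\le k<n$,
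$$\partial S_n/\partial m_{k+1}=0,\qquad\partial\theta_n/\partial m_{k+1}=P_{k+1}\phi_k .$$
The last vectors span $\mathbb R^d$ for large $n$, because
$$\sum_{k\ge l}P_{k+1}\phi_k\phi_k^\tau P_k=\sum_{k\ge l}(P_k-P_{k+1})=P_l>0 .$$
Hence the rank is $2d$. ∎

## VI. Conclusion

Over suitable blocks, online EM for the two-component MLR is gradient ascent with a vanishing $C^1$ error. This gives an elementary convergence proof that needs no rate in the ergodic averages and accounts for the saddle points omitted in [1]. Feedback can stabilize these points, so convergence from every nonzero initial value needs a further hypothesis. Assumption 4 is sufficient, but we do not claim that it is necessary. Whether joint stationarity and ergodicity of the data could replace it is left open.

## Appendix

*Asymptotic stationarity in Theorem 2.* Let $Y_k=X_k$ while the controller is on, and $Y_k=\dagger$ afterwards. This is a time-homogeneous Markov chain on $\{(S,A):A\ge NI\}\cup\{\dagger\}$; call its kernel $Q$. The law of $(\phi_k,\phi_{k+1},\dots)$ given $Y_k$ does not depend on $k$. It therefore suffices to show that the total variation distance between the laws of $Y_k$ and $Y_{k+1}$ tends to zero.

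We first show that $Q^2(Y,\cdot)$ and $Q^3(Y,\cdot)$ have a common part whose mass is bounded below uniformly in $Y$. If $Y\notin U$, both give mass at least $\frac12$ to $\dagger$.

Let $Y\in U$. For $\nu=(\phi,\bar y)\in[1,2]^3$, write $\Delta(\nu)=(\phi\bar y,\phi\phi^\tau)$. During three increments of this form, the estimate $\beta$ stays within $O(N^{-\gamma/3})$ of $x^\circ$. So $s=\beta^\tau\phi\in[r_0/2,3r_0]$ for large $N$, and the pair $(\phi,y\tanh(sy))$ has a density bounded below on the cube. The controller survives each step with probability at least $\frac12$. Hence, for $l=2,3$, the measure $Q^l(Y,\cdot)$ dominates a fixed multiple of the law of $Y+\sum_{i\le l}\Delta(\nu_i)$, where the $\nu_i$ are independent and uniform on the cube.

Choose $\nu\in(\sqrt2,2)^3$ and $\nu'\in(1,2)^3$ with linearly independent $\phi$-parts. Then
$$\Delta(\nu)+\Delta(\nu')=\Delta(\nu/\sqrt2)+\Delta(\nu/\sqrt2)+\Delta(\nu').$$
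Both sum maps are submersions at these points, because $(\Phi,v)\mapsto(\Phi v,\Phi\Phi^\tau)$ has rank five when the $2\times2$ matrix $\Phi$ is invertible. So the laws of the two sums dominate a multiple of Lebesgue measure on a common ball. We conclude that $Q^l\ge\epsilon_0R$ for $l=2,3$, with a Markov kernel $R$ and a constant $\epsilon_0\in(0,1)$.

We finish with Ornstein's coupling [18]; compare the zero-two law of [19]. Run two copies of the chain from $Y_0$, in rounds that have a common endpoint.

- With probability $\epsilon_0$, draw the endpoint from $R$. A fair coin decides which copy takes two steps and which takes three.
- Otherwise, a fair coin selects $l\in\{2,3\}$ for both copies, and the endpoint is drawn from $(Q^l-\epsilon_0R)/(1-\epsilon_0)$.

For either copy, the duration $l$ and the endpoint have joint law $\frac12Q^l$. Filling in the intermediate states by their conditional laws thus gives a $Q$-chain. The difference of the two clocks is a lazy simple random walk, so it hits $1$ a.s. From then on, let the copies move identically. Then $Y'_{k+1}=Y_k$ for all large $k$ a.s., and the total variation distance tends to zero. ∎
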